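\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\G{\Gamma}
\def\E{{\bf E}\,}
\def\Tr{{\rm Tr}\,}
\def\diag{{\rm diag}}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\bR{{\mathbb R}}
\def\bZ{{\mathbb Z}}
\def\bC{{\mathbb C}}
\def\CB{{\cal B}}
\def\CC{{\cal C}}
\def\CD{{\cal D}}
\def\CF{{\cal F}}
\def\CJ{{\cal J}}
\def\CL{{\cal L}}
\def\CM{{\cal M}}
\def\CQ{{\cal Q}}
\def\CS{{\cal S}}
\def\CT{{\cal T}}
\def\CV{{\cal V}}
\def\CW{{\cal W}}
\def\CY{{\cal Y}}
\def\vep{\varepsilon}

\begin{document}

\title{Poles of Ihara Zeta Function of Long-Range Percolation Graphs and Random Schr\"odinger Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the individual poles of the Ihara zeta function of the one-dimensional long-range percolation graph with $N$ vertices, interaction radius $R$, a monotone exponentially decaying profile, and fixed average degree $\phi_1>1$. We assume that $R^{1+\delta}\le N\le R^{K+1-\delta}$, where $K=\lfloor(\phi_1+1)/2\rfloor$.

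For $\phi_1^{-1}<r<\phi_1^{-1/2}$, the number of poles in the disk $|u|\le r$ is of order $N/R$, so the graph theory Riemann Hypothesis fails. We prove that with probability tending to one all these poles are real. The first of them follow the spectrum of the Schr\"odinger operator with white noise potential: they are asymptotically non-random if $R\gg N^{3/4}$ and have Poisson statistics if $R\ll N^{3/4}$. Near an interior point of the interval $(\phi_1^{-1},\phi_1^{-1/2})$, under a non-degeneracy condition on the profile, the poles converge to a lattice if $R\gg N^{1/2}$. If $N/R^2$ has a finite positive limit and $\phi_1\ge3$, they converge, up to a shift, to the critical Schr\"odinger point process of Kritchevski, Valk\'o and Vir\'ag with an explicit parameter.
\end{abstract}

\section{Introduction: Ihara zeta function and random Schr\"odinger operators}

The Ihara zeta function \cite{I} of a finite graph $\G$ with $N$ vertices is the Euler product
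$$
Z_\G(u)=\prod_{[C]}\bigl(1-u^{|C|}\bigr)^{-1}
\eqno(1.1)
$$
over the primitive closed paths without backtracking and without tails, taken up to the choice of the starting point. If $A$ is the adjacency matrix of $\G$ and $B$ is the diagonal matrix of degrees, then the theorem of Ihara and Bass \cite{Ba,I} gives
$$
Z_\G(u)^{-1}=(1-u^2)^{\frac12\Tr B-N}\det\bigl(I-uA+u^2(B-I)\bigr).
\eqno(1.2)
$$
The radius of convergence $R_\G$ of (1.1) is the smallest positive pole. The graph theory Riemann Hypothesis of Stark and Terras asks that there be no poles with $R_\G<|u|<\sqrt{R_\G}$, see \cite{HST}.

For a $(q+1)$-regular graph, (1.2) expresses the poles through the eigenvalues of $A$, and every pole off the circle $|u|=q^{-1/2}$ is real. For an irregular graph, the poles are the inverse eigenvalues of the non-backtracking matrix, which is not normal. Kotani and Sunada \cite{KS} proved that they are real in the disk $|u|<(d_{\max}-1)^{-1/2}$, where $d_{\max}$ is the maximal degree. This disk shrinks to a point for large sparse graphs with independent edges.

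Bordenave, Lelarge and Massouli\'e \cite{BLM} showed that the Erd\H os--R\'enyi graphs of fixed average degree $d>1$ asymptotically satisfy the Riemann Hypothesis: one pole tends to $1/d$, and the others satisfy $|u|\ge d^{-1/2}-o(1)$. See \cite{K2} for growing degrees. Stephan and Massouli\'e \cite{SM} located the poles inside the critical circle for inhomogeneous graphs whose mean adjacency matrix has rank $N^{o(1)}$.

Khorunzhiy \cite{K1} raised the question for long-range percolation graphs, where the edges have length of order $R=o(N)$. He found the limiting eigenvalue distribution of the matrix in (1.2) for real $u$, and he conjectured an averaged form of the Riemann Hypothesis in terms of $N^{-1}\E\log Z_\G$. These limits depend on the average degree only, so they do not feel the one-dimensional geometry of the model.

In the present paper we describe the poles inside the critical circle one by one. We show that they are real and that their local statistics are those of one-dimensional random Schr\"odinger operators, with transitions at $R\asymp N^{3/4}$ and at $R\asymp N^{1/2}$. The first exponent has a simple explanation. Over a stretch of $l$ sites the density of edges fluctuates by $l^{-1/2}$, while confining a function to this stretch costs $(R/l)^2$. These two quantities agree when $l=R^{4/3}$.

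Transitions of this kind are known for Hermitian band matrices with centered entries; see \cite{So} for the spectral edge and \cite{FZ,GR} for the bulk. Closest to our result on the first poles is the recent paper \cite{X} on the leading eigenvalues of band random graphs. It finds a transition to Poisson statistics at the band width $N^{3/5}$, which is what the above balance gives for degrees of order $R$. In our setting the average degree is bounded and the problem is not Hermitian. The effective potential is made of paths of all lengths, and its variance diverges at the critical circle. As far as we know, neither the reality nor the local statistics of the poles have been obtained before for this model.

\vskip0.3cm
Let us define the ensemble. The graph $\G=\G_N^{(R)}$ has the vertices $1,\dots,N$ and no loops. The entries $a_{xy}=a_{yx}$, $x<y$, of its adjacency matrix are independent Bernoulli variables with
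$$
{\bf P}(a_{xy}=1)=\frac1R\,\phi\Bigl(\frac{x-y}R\Bigr).
\eqno(1.3)
$$
The function $\phi$ is fixed, even, continuous and non-increasing on $[0,\infty)$, and
$$
0\le\phi(t)\le\min\{1,Ce^{-c|t|}\},\qquad \phi_1=\int_\bR\phi(t)\,dt>1.
\eqno(1.4)
$$
This is the model of \cite{K1} with the additional conditions of exponential decay and $\phi_1>1$. We consider the limit
$$
R\to\infty,\qquad R^{1+\delta}\le N\le R^{K+1-\delta},\qquad K=\Bigl\lfloor\frac{\phi_1+1}2\Bigr\rfloor,
\eqno(1.5)
$$
where $0<\delta<1/2$ is arbitrary and fixed. This range includes $N\asymp R^{4/3}$ for every $\phi_1>1$, and $N\asymp R^2$ for $\phi_1\ge3$. We show in Section 3 that an upper bound on $N$ of this type is necessary. We write $\hat\phi(k)=\int e^{ikt}\phi(t)\,dt$, and ``w.h.p.'' means ``with probability tending to one''.

\section{Poles inside the critical circle}

Throughout this section we assume (1.3)--(1.5) and count the poles with their multiplicities.

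\vskip0.2cm
{\bf Theorem 2.1.} {\it Let $0<r<\phi_1^{-1/2}$. W.h.p. all poles of $Z_\G$ in the disk $|u|\le r$ are real. For a real $u$ with $|u|\le r$, the number ${\cal N}(u)$ of poles between $0$ and $u$ satisfies}
$$
\frac RN\,{\cal N}(u)\to\frac1{2\pi}\,{\rm mes}\{k\in\bR:\ u\hat\phi(k)\ge1\}\quad\hbox{\it in probability.}
\eqno(2.1)
$$

Let $R_\G=u_1\le u_2\le\dots$ be the positive poles. We put
$$
\sigma^2=\frac1{\phi_1}\int t^2\phi(t)\,dt,\quad \kappa=\sqrt{\frac2{\phi_1-1}},\quad
l=\Bigl(\frac{\sigma^2R^2}{2\kappa}\Bigr)^{2/3},\quad \vep=\frac\kappa{\sqrt l},\quad T=\frac Nl,
\eqno(2.2)
$$
so that $l\asymp R^{4/3}$ and $\vep\asymp R^{-2/3}$. Let $\mu_1(T)<\mu_2(T)<\dots$ be the Dirichlet eigenvalues of $-d^2/dt^2+\xi$ on $(0,T)$, where $\xi$ is the standard white noise. This operator is defined by its quadratic form on $H_0^1(0,T)$ \cite{FN}. Dumaz and Labb\'e \cite[Theorem 1]{DL}, extending a result of McKean \cite{McK}, proved that there are numbers $a_T\sim(\frac38\log T)^{2/3}$ such that the sequence $4\sqrt{a_T}(\mu_j(T)+a_T)$, $j\ge1$, converges in law as $T\to\infty$ to the ordered points of the Poisson process of intensity $e^xdx$.

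\vskip0.2cm
{\bf Theorem 2.2.} {\it There exist $c>0$ and a coupling of $\G$ and $\xi$ such that w.h.p.
$$
\Bigl|\frac{\phi_1u_j-1}\vep-\mu_j(T)\Bigr|\le R^{-c}\bigl(1+|\mu_j(T)|\bigr)
\eqno(2.3)
$$
for all $j$ with $\mu_j(T)\le R^{2/3-\delta}$. In particular, in the sense of finite-dimensional distributions:

(a) if $R/N^{3/4}\to\infty$, then $(N/R)^2(\phi_1u_j-1)\to\pi^2\sigma^2j^2/2$;

(b) if $T\to T_0\in(0,\infty)$, then $\vep^{-1}(\phi_1u_j-1)\to\mu_j(T_0)$;

(c) if $R/N^{3/4}\to0$, then the points $4\sqrt{a_T}\,(\vep^{-1}(\phi_1u_j-1)+a_T)$ converge to the Poisson process of intensity $e^xdx$, and so $-R_\G$ has Gumbel fluctuations.}

\vskip0.2cm
Now we fix $u_*\in(\phi_1^{-1},\phi_1^{-1/2})$ and assume that
$$
\hbox{$u_*\hat\phi(k)=1$ has exactly one root $k_*>0$, and $s=-u_*\hat\phi'(k_*)>0$.}
\eqno(2.4)
$$
This holds for every $\phi$ when $u_*$ is close to $1/\phi_1$, and for every $u_*$ when $\phi$ is Gaussian or exponential. Given $\tau\ge0$, we put
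$$
\psi(k)=\frac{u_*^2\hat\phi(k)}{1-u_*^2\hat\phi(k)},\qquad
\alpha^2=\frac{4\tau}{s^2}\bigl(\psi(0)+\psi(2k_*)\bigr),\qquad \beta^2=\frac{8\tau}{s^2}\,\psi(0).
\eqno(2.5)
$$
Let $\CB$ and $\CW$ be independent standard real and complex Brownian motions, $\E|\CW(t)|^2=t$. We define the point process $\CS=\{\lambda\in\bR:\varphi_\lambda(1)\in2\pi\bZ\}$, where
$$
d\varphi_\lambda=\lambda\,dt+\alpha\,d\CB+\beta\,\Re\bigl(e^{-i\varphi_\lambda}d\CW\bigr),\qquad\varphi_\lambda(0)=0.
\eqno(2.6)
$$

{\bf Theorem 2.3.} {\it Assume (2.4) and let $N/R^2\to\tau\in[0,\infty)$; if $\tau>0$, then (1.5) requires $\phi_1\ge3$. There exist non-random $\eta_R\in[0,2\pi)$ such that the point process
$$
\Bigl\{\frac{2N}{sR}\Bigl(\frac u{u_*}-1\Bigr)-\eta_R:\ u\hbox{ is a pole of }Z_\G\Bigr\}
$$
converges in law to $\CS$ in the vague topology.}

\vskip0.2cm
If $\tau=0$, then $\CS=2\pi\bZ$. Equation (2.6) with $\alpha=\beta$ defines the process ${\rm Sch}_{\beta^2}$ of Kritchevski, Valk\'o and Vir\'ag \cite[Corollary 4]{KVV}. By the rotation invariance of $\CW$, the term $\alpha\,d\CB$ only translates the process by an independent Gaussian variable, cf. \cite[Lemma 18]{KVV}. Thus $\CS$, translated by an independent centered Gaussian variable of variance $\beta^2-\alpha^2$, is ${\rm Sch}_{\beta^2}$.

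\vskip0.3cm
Let us fix the conventions used in the proofs. W.h.p. no edge of $\G$ is longer than $R\log^2R$. We can therefore replace (1.3) by $p(x-y)$, where $p(x)=R^{-1}\phi(x/R)$ for $0<|x|\le R\log^2R$ and $p(x)=0$ otherwise. We write $P=\E A$ and $W=A-P$. Clearly $p\le1/R$ and $\sum p(x)\le\phi_1$. The function $\phi(t)e^{c|t|}$ is integrable and of bounded variation for small $c$. Comparing sums with integrals and summing by parts, we see that $\hat p(t)=\sum p(x)e^{itx}$ satisfies
$$
|\hat p(k/R)-\hat\phi(k)|\le\frac{C(1+|k|)}R,\qquad|\hat p(k/R)|\le\frac C{1+|k|}
\eqno(2.7)
$$
for $|\Im k|\le c$ and $|\Re k|\le\pi R$.

We write $X\prec y$ or $X=O_\prec(y)$ if $(\E|X|^q)^{1/q}\le C_{q,\vartheta}R^\vartheta y$ for all $q\ge1$ and $\vartheta>0$. Such bounds are preserved by products, by conditional expectations, and by maxima over polynomially many variables. For analytic functions of $u$, Cauchy's formula turns bounds on a circle into bounds on the suprema of the function and its derivative over a smaller disk. As $r<\phi_1^{-1/2}$ is arbitrary, we use this without comment. A quantity is {\it negligible} if it is $O_\prec(R^{-q})$ for every $q$.

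We take an integer $\rho\in[R\log^5R,2R\log^5R]$ and cut $\{1,\dots,N\}$ into the blocks $I_j=[x_j,x_{j+1})$, $x_j=1+j\rho$. The norm
$$
\|X\|_*=\max_i\sum_je^{|i-j|}\,\|1_{I_i}X1_{I_j}\|
$$
is submultiplicative and dominates the operator norm $\|X\|$ up to a constant. For matrices of band width $O(\rho)$ we have $\|X\|_*\le C\|X\|\le C'\rho\max|X_{xy}|$. Matrix estimates with $\prec$ refer to $\|\cdot\|_*$. We call a matrix of band width $O(\rho)$ {\it local} if its row $x$ is a function of the edges within distance $O(\rho)$ of $x$, given by a translation invariant rule when $x$ is farther than $C\rho$ from the ends of the interval.

\subsection{Walks, diagrams and weights}

The moments of sums over non-backtracking walks are spoiled by rare dense subgraphs. These are the tangles of Friedman \cite{F}. As in \cite{Bo,BLM}, we remove them before averaging. Our graphs may contain small subgraphs with several cycles, so we need a wider class than the tangle-free one.

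Let $\ell=\lceil\sqrt{\log R}\,\rceil$ and $L=\lceil\log^2R\rceil$. We say that a graph is {\it tame} if the subgraph induced on each ball of radius $\ell$ has cycle rank at most $K$. Subgraphs of tame graphs are tame.

\vskip0.2cm
{\bf Lemma 2.1.} {\it W.h.p. $\G$ is tame.}

\vskip0.2cm
{\it Proof.} Suppose a ball has cycle rank greater than $K$. We take $K+1$ edges outside its breadth-first spanning tree and join their ends to the center along the tree. This gives a connected subgraph with $v\le2(K+1)\ell+1$ vertices and $v+K$ edges. The mean number of such subgraphs is at most $\sum_vv^{2(v+K)}N\phi_1^{v-1}R^{-K-1}\le R^{-\delta+o(1)}$. $\Box$

\vskip0.2cm
From now on, a {\it walk} is a non-backtracking walk in the complete graph on $\{1,\dots,N\}$. Let $\chi(\gamma)=1$ if the edges of $\G$ that the walk $\gamma$ passes at least twice form a tame graph, and $\chi(\gamma)=0$ otherwise. Let $W(\gamma)$ be $\chi(\gamma)$ times the product of the entries of $W$ along the steps of $\gamma$. We define the local symmetric matrix
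$$
\Delta_{xy}(u)=\delta_{xy}+\sum_{\gamma:x\to y,\ 1\le|\gamma|\le L}u^{|\gamma|}W(\gamma),\qquad\Delta=I+V_1+V_2,
\eqno(2.8)
$$
where $V_1$ is the sum over the self-avoiding walks, used in a similar context in \cite{M}. We denote by $\Delta_k(x,y,z)$ the sum of $W(\gamma)$ over the walks of $k$ steps from $x$ to $z$ whose first step is $(x,y)$.

Given $q$, a {\it diagram} $\CD$ is a class of $q$-tuples $(\gamma_1,\dots,\gamma_q)$ of walks with lengths in $[1,L+1]$, modulo renaming of the vertices. Let $|\CD|$ be the total length, $H(\CD)$ the graph covered by the walks, and $c(\CD)$ its cycle rank. Choose a root in each component of $H(\CD)$, prescribe the positions of the roots, and sum $|\E\prod_iW(\gamma_i)|$ over the remaining positions. The {\it weight} $\Pi(\CD)$ is the largest value of this sum. We prove in Section 4 that for fixed $q$, $c_0\ge0$ and $r<\phi_1^{-1/2}$, and for large $R$,
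$$
\sum_{\CD:\ c(\CD)\ge c_0}r^{|\CD|}\,\Pi(\CD)\le L^{C}R^{-c_0}.
\eqno(2.9)
$$
If an edge is passed only once by the whole tuple, then no factor $\chi(\gamma_i)$ depends on it, and so $\Pi(\CD)=0$.

\vskip0.2cm
{\bf Lemma 2.2.} {\it Let $|u|\le r$. Let $h,h'$ be non-random vectors with bounded entries, one of which is supported on $O(\rho)$ sites. Then
$$
\Delta\prec1,\qquad h^TV_1h'\prec R^{1/2},\qquad h^TV_2h'\prec1,
\eqno(2.10)
$$
and $u^{L+1}\Delta_{L+1}(x,y,z)$ is negligible.}

\vskip0.2cm
{\it Proof.} Let $q$ be even. The diagrams of $\E\Tr((\Delta-I)(\Delta-I)^*)^{q/2}$ are connected, so $\E\|\Delta-I\|^q\le NL^C$. This gives the first bound, because $N\le R^{K+1}$ and $q$ is arbitrary.

In the $q$-th moment of $h^TV_ih'$, every component can be rooted in the small support, which gives $O(\rho)$ positions. Each component contains at least two walks, so there are at most $q/2$ components. This proves the second bound. For $V_2$ each component contains a cycle, and (2.9) gives a factor $R^{-1}$ for each factor $\rho$. Finally, (2.9) with some $r'>r$ shows that $\E|u^{L+1}\Delta_{L+1}|^q\le(r/r')^{qL}L^C$. $\Box$

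\vskip0.2cm
The weights of two self-avoiding walks are centered, and they are orthogonal unless the walks coincide up to orientation. Therefore, for real $u$,
$$
\E(h^TV_1h')(g^TV_1g')=\sum_{x,y}\CC_{xy}\,h(x)h'(y)\bigl(g(x)g'(y)+g(y)g'(x)\bigr),
\eqno(2.11)
$$
where $\CC_{xy}$ is the sum of $u^{2|\gamma|}\prod_{e\in\gamma}p_e(1-p_e)$ over the self-avoiding walks in (2.8). The row sums of $\CC$ are bounded. The total $p$-weight of the $k$-step paths from $x$ that revisit a site is at most $k^2\phi_1^{k-1}/R$. Hence, if $x$ is farther than $2R\log^4R$ from the ends,
$$
\sum_y\Bigl|\CC_{xy}-\sum_{k\ge1}u^{2k}p^{*k}(x-y)\Bigr|=O(1/R).
\eqno(2.12)
$$

\subsection{Reduction to a symmetric matrix}

{\bf Lemma 2.3.} {\it There is an event $\Omega$ with ${\bf P}(\Omega)\to1$ on which
$$
Z_\G(u)^{-1}=z_\G(u)\det\bigl(I-uP-Y(u)\bigr),\qquad|u|\le r.
\eqno(2.13)
$$
Here $z_\G$ is analytic and has no zeros, and $Y$ is analytic, symmetric, real for real $u$, and $Y(0)=0$. The entries of $Y_1=u^2PV_1P$ are $O_\prec(R^{-3/2})$. There is a local matrix $Y_2$, real for real $u$, such that}
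$$
Y_1\prec R^{-1/2},\qquad Y_2\prec R^{-1},\qquad1_\Omega\,(Y-Y_1-Y_2)\prec R^{-3/2}.
\eqno(2.14)
$$

{\it Proof.} For $X=A$ and $X=W$, we introduce the matrix of the weighted Ihara formula \cite{BBK,WF},
$$
(M_X)_{xy}=\delta_{xy}\Bigl(1+\sum_z\frac{u^2X_{xz}^2}{1-u^2X_{xz}^2}\Bigr)-\frac{uX_{xy}}{1-u^2X_{xy}^2}.
$$
Then $(1-u^2)M_A$ is the matrix in (1.2). The matrix $Q=M_A+uP-M_W$ is local. A pair $\{x,y\}$ contributes $O(1/R)$ to its entries if $a_{xy}=1$, and $O(p(x-y)^2)$ otherwise. Since $d_{\max}\prec1$, we get $Q\prec R^{-1}$.

Suppose that $\G$ is tame, so that $\chi\equiv1$. We fix $z$ and put $t_{xy}=\sum_{k=1}^Lu^k\Delta_k(x,y,z)$. Separating the first step of a walk, we obtain
$$
\Delta_{xz}=\delta_{xz}+\sum_yt_{xy},\qquad t_{xy}=uW_{xy}(\Delta_{yz}-t_{yx})-u^{L+1}\Delta_{L+1}(x,y,z).
$$
We solve the pair of equations for $t_{xy},t_{yx}$ and substitute the result into the first relation. This shows that $M_W\Delta-I$ is negligible on the event that $\G$ is tame. Thus w.h.p. $\G$ is tame and $\|(M_A+uP)\Delta-I\|_*\le1/2$ for all $|u|\le r$. On this event $M_A+uP$ has an inverse $I+V$, and
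$$
V=V^\circ+O_\prec(R^{-2}),\qquad V^\circ=V_1+V_2-\Delta Q\Delta.
\eqno(2.15)
$$

The rows of $RP$ are admissible vectors in Lemma 2.2. So the entries of $PV_1P$ and $PV_2P$ are $O_\prec(R^{-3/2})$ and $O_\prec(R^{-2})$, respectively. In $P(\Delta-I)P(\Delta-I)P$ we write the middle factor as $(2\pi)^{-1}\int_{-\pi}^\pi\hat p(t)e_te_{-t}^T\,dt$, where $e_t(x)=e^{itx}$. By (2.7), $\int|\hat p|\le CR^{-1}\log R$. Together with (2.10), this shows that the entries of this product are $O_\prec(R^{-2})$. Consequently,
$$
V^\circ\prec1,\quad PV_1P\prec R^{-1/2},\quad P(V^\circ-V_1)P\prec R^{-1},\quad PV^\circ PV^\circ P\prec R^{-1},
\eqno(2.16)
$$
and the same bounds hold with $V$ in place of $V^\circ$. In particular $(PV)^2\prec R^{-1/2}$.

We define $\Omega$ by adding the condition $\|(uPV)^2\|_*\le1/2$ for all $|u|\le r$, and we put
$$
Y=(I-uPV)^{-1}uP-uP=\sum_{j\ge1}(uPV)^juP.
$$
Each term is symmetric. The identity
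$$
M_A(I+V)=I-uP-uPV=(I-uPV)(I-uP-Y)
$$
gives (2.13). The sum over $j\ge6$ is $O_\prec(R^{-3/2})$, so we can take $Y_2=\sum_{j=1}^5(uPV^\circ)^juP-Y_1$. The terms with $j\ge3$ contain two separate factors $PV^\circ P$, and (2.14) follows from (2.15) and (2.16). $\Box$

\vskip0.3cm
{\it Proof of Theorem 2.1.} W.h.p. $\|Y(u)\|+\|Y'(u)\|\le R^{-1/3}$ for all $|u|\le r$. Let $u$ be a pole and let $f$ be a unit vector in the kernel of $I-uP-Y(u)$. The function $y(z)=\langle f,Y(z)f\rangle$ is real for real $z$, so $|\Im y(u)|\le R^{-1/3}|\Im u|$. The equality $1=u\langle f,Pf\rangle+y(u)$ shows that the real number $\langle f,Pf\rangle$ has modulus at least $1/2$. Taking imaginary parts in the same equality, we get $|\Im u|/2\le R^{-1/3}|\Im u|$. Hence $u$ is real.

By Rellich's theorem, the eigenvalues of $uP+Y(u)$, $-r\le u\le r$, can be arranged in analytic branches $\lambda_i(u)$, and $\lambda_i(0)=0$. If $\lambda_i(u)=1$ and $f$ is the unit eigenvector of this branch, then $u\lambda_i'(u)=\langle f,(uP+uY')f\rangle=1+o(1)$. So each branch meets the level $1$ at most once on either side of the origin, and does so transversally. It follows that the order of a pole is the dimension of the kernel of $I-uP-Y(u)$, and that
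$$
{\cal N}(u)=\#\{\hbox{eigenvalues of $uP+Y(u)$ in $[1,\infty)$}\}.
\eqno(2.17)
$$
Finally, Riemann sums give $(R/N)\Tr P^m\to\phi^{*m}(0)=(2\pi)^{-1}\int\hat\phi^m$ for each $m\ge2$. We have $\|P\|\le\phi_1$, and the level sets of the analytic function $\hat\phi$ have measure zero. Therefore (2.1) follows from (2.17) by the method of moments and Weyl's inequality. $\Box$

\subsection{First poles and white noise}

In this subsection $r>1/\phi_1$, and $Y_1$ is taken at the point $u_0=1/\hat p(0)=1/\phi_1+O(1/R)$. We regard a vector $f$ as the step function equal to $f(x)$ on $(x-1,x]$ and to zero outside $(0,N]$. Let $\CV=Y_1{\bf1}$. By Lemma 2.3, $\|\CV\|_\infty\prec R^{-1/2}$.

\vskip0.2cm
{\bf Lemma 2.4.} {\it The graph can be coupled with a Brownian motion $\CB$ so that w.h.p.}
$$
\Bigl|\int_x^y\CV-\kappa\bigl(\CB(y)-\CB(x)\bigr)\Bigr|\le R^{5/8}\quad\hbox{\it for all $0\le x\le y\le N$ with $y-x\le l$.}
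\eqno(2.18)
$$

{\it Proof.} The integral of $\CV$ over an interval of length $O(\rho)$ is centered and is $O_\prec(R^{1/2})$. Integrals over intervals at distance at least $C\rho$ are independent. By Rosenthal's inequality, the integral over an interval of length $m\rho$, or over $m$ separated intervals of length $O(\rho)$, is $O_\prec((mR)^{1/2})$ for $m\ge1$.

We cut $[0,N]$ into long intervals of length $M=\lceil R^{7/6}\rceil$, each followed by a gap of length $C\rho$, and a remainder of length $O(M)$. The integrals $\xi_i$ over the long intervals are independent, and $\xi_i\prec R^{7/12}$. By (2.11) and (2.12),
$$
\E\xi_i^2=2M\sum_{k\ge1}\phi_1^{-k}+O(\rho)=\kappa^2M+O(\rho).
$$
Sakhanenko's theorem \cite{Sa} states that for $q>2$, independent centered variables $\xi_i$ can be coupled with independent centered Gaussian variables $\xi_i'$ of the same variances so that
$$
\E\max_k\Bigl|\sum_{i\le k}(\xi_i-\xi_i')\Bigr|^q\le C_q\sum_i\E|\xi_i|^q.
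$$
For large fixed $q$ this maximum is w.h.p. less than $R^{3/5}$. We multiply each $\xi_i'$ by a factor $1+O(\rho/M)$ to make its variance $\kappa^2(M+C\rho)$. We take the results as the increments of $\kappa\CB$ and interpolate by Brownian bridges.

On an interval of length at most $l$, the rescaling produces an error $O_\prec(l^{1/2}\rho/M)$. The gaps produce $O_\prec((Rl/M)^{1/2})$, and the two incomplete intervals produce $O_\prec(M^{1/2})$. All three errors are $O_\prec(R^{7/12})$, which proves (2.18). $\Box$

\vskip0.3cm
{\it Proof of Theorem 2.2.} For $f\in\bR^N$ and $F\in H_0^1(0,N)$ we consider the forms
$$
\CT(f)=\langle f,(I-u_0P)f\rangle=\frac{u_0}2\sum_hp(h)\|f(\cdot+h)-f\|^2,\qquad\CQ(f)=\CT(f)-\langle f,Y_1f\rangle,
$$
$$
\CT(F)=\frac{\sigma^2R^2}2\|F'\|^2=\vep l^2\|F'\|^2,\qquad\CQ(F)=\CT(F)-\kappa\int F^2d\CB.
$$
The last integral is defined by integration by parts. After the change of variable $x=lt$, the min-max values of $\CQ(F)$ are $\vep\mu_j$, where $\mu_j=\mu_j(T)$. We denote those of $\CQ(f)$ by $\vep\tilde\mu_j$. The estimates below hold w.h.p. for all $f$ and $F$ simultaneously.

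\vskip0.1cm
We first compare the kinetic terms. It follows from (2.7) and Taylor's formula that $1-u_0\hat p(k/R)$ equals $\frac12\sigma^2k^2(1+O(k^2+R^{-1}))$ for $|k|\le1$, and that it is at least $c\min(k^2,1)$ for $|k|\le\pi R$. Hence
$$
\|f(\cdot+h)-f\|^2\le C(1+h^2/R^2)\,\CT(f).
\eqno(2.19)
$$
We introduce two linear maps, both of which are contractions in $L^2$.

The first sends $F$ to $f(x)=\int_{x-1}^xF$. It satisfies $\|f-F\|\le\|F'\|$. Since $\|f(\cdot+h)-f\|\le|h|\,\|F'\|$ for integer $h$, it also satisfies $\CT(f)\le(1+C/R)\CT(F)$.

The second sends $f$ to $F(x)=F_0((1+m/N)x)$, where $m=\lceil R^{1+\delta/4}\rceil$ and $F_0(x)=m^{-1}\int_{x-m}^xf$. The Fourier multiplier of the form $\frac12\sigma^2R^2\|F_0'\|^2$ is at most $\frac12\sigma^2\min(k^2,4R^{-\delta/2})$. Treating $|k|\le R^{-\delta/8}$ and $|k|>R^{-\delta/8}$ separately, we obtain $\CT(F)\le(1+CR^{-\delta/4})\CT(f)$. Also $\|F-F_0\|\le Cm\|F_0'\|$, and $\|F_0-f\|$ is bounded by (2.19) with $|h|\le m$.

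Thus for both maps, denoted by $g\mapsto\tilde g$,
$$
\CT(\tilde g)\le(1+CR^{-\delta/4})\,\CT(g),\qquad\|\tilde g-g\|^2\le CR^{\delta/2}\,\CT(g).
\eqno(2.20)
$$

\vskip0.1cm
We next compare the potential terms. By the symmetry of $Y_1$, Lemma 2.3 and (2.19),
$$
\Bigl|\langle f,Y_1f\rangle-\int\CV f^2\Bigr|=\frac12\Bigl|\sum_{x,y}(Y_1)_{xy}(f(x)-f(y))^2\Bigr|\le R^{-1/3}\CT(f).
$$
By (2.20),
$$
\Bigl|\int\CV\,(\tilde g^2-g^2)\Bigr|\le C\|\CV\|_\infty R^{\delta/4}\vep^{-1/2}\bigl(\CT(g)+\vep\|g\|^2\bigr),
$$
and the factor in front of the last bracket is $O_\prec(R^{-1/6+\delta/4})$.

Let $\zeta$ be a continuous function whose oscillation on intervals of length at most $l$ does not exceed $\omega\sqrt l$. We subtract from $\zeta$ its piecewise linear interpolation with step $l$ and integrate the difference by parts. This gives
$$
\Bigl|\int F^2d\zeta\Bigr|\le C\omega\vep\bigl(l\|F\|\,\|F'\|+\|F\|^2\bigr).
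$$
We apply this inequality to $\zeta(x)=\int_0^x\CV-\kappa\CB(x)$ with $\omega=CR^{-1/24}$, and to $\zeta=\kappa\CB$ with $\omega=\log R$. In the second case the right-hand side is at most $\frac12\CT(F)+C\vep\|F\|^2\log^2R$. Collecting these bounds, we find for both maps that
$$
\CQ(\tilde g)\le\CQ(g)+R^{-c}\bigl(\CT(g)+\vep\|g\|^2\bigr),\qquad\CT(g)\le3\CQ(g)+C\vep\|g\|^2\log^2R.
\eqno(2.21)
$$

In particular $\mu_1,\tilde\mu_1\ge-C\log^2R$. Suppose that the $j$-th min-max value $\vep\mu$ of one of the two forms satisfies $\mu\le2R^{2/3-\delta}$. On the span of its first $j$ eigenvectors,
$$
\CT(g)\le C\vep(|\mu|+\log^2R)\|g\|^2\le CR^{-\delta}\|g\|^2,
$$
and so $\|\tilde g\|=(1+O(R^{-\delta/4}))\|g\|$ there. By (2.21), the $j$-th value of the other form is at most $\vep\mu+\vep R^{-c}(1+|\mu|)$, with a smaller $c$. Using this in both directions, we get
$$
|\tilde\mu_j-\mu_j|\le R^{-c}(1+|\mu_j|)\quad\hbox{whenever }\mu_j\le R^{2/3-\delta}.
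\eqno(2.22)
$$

For such $j$, the $j$-th largest eigenvalue of $u_0P$ is $1+o(1)$. So (2.17) shows that $u_j\le r$, and that at $u=u_j$ the $j$-th smallest eigenvalue of
$$
\frac{u_0}u\bigl(I-uP-Y(u)\bigr)=\Bigl(\frac{u_0}u-1\Bigr)I+I-u_0P-\frac{u_0}uY(u)
$$
is zero. By (2.14) and Weyl's inequality,
$$
1-u_0/u_j=\vep\tilde\mu_j+O\bigl(R^{-5/6}+R^{-1/3}|u_j-u_0|\bigr).
$$
Together with (2.22), this proves (2.3).

The numbers $T^2\mu_j(T)$ have the law of the eigenvalues of $-d^2/dt^2+T^{3/2}\xi$ on $(0,1)$, and $T^{-2}\le CR^{2/3-2\delta}$. Hence (2.3) implies (a) and (b). Since $a_T=O(\log R)$ when $T\to\infty$, statement (c) follows from (2.3) and the theorem of \cite{DL} quoted above. $\Box$

\subsection{Interior poles and transfer matrices}

In this subsection we prove Theorem 2.3. We take $r>u_*$ and write
$$
u=u_*\Bigl(1+\frac{sR\lambda}{2N}\Bigr),\qquad Y^\lambda=Y(u)+(u-u_*)P,
$$
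where $\lambda$ lies in an arbitrary fixed disk of $\bC$. The matrices $Y_1$ and $Y_2$ are taken at $u_*$. On $\Omega$, the poles are the points at which the equation
$$
(I-u_*P)f=Y^\lambda f
\eqno(2.23)
$$
has a non-zero solution. We put $n=\lfloor N/\rho\rfloor$. Then $R^{\delta/2}\le n\le R$ and $Y^\lambda\prec n^{-1/2}$.

As in \cite{KVV}, we will pass to the limit in a product of $2\times2$ transfer matrices. Equation (2.23) is not of second order, so we first have to produce these matrices and the boundary conditions.

\subsubsection{A second order boundary value problem}

We identify a convolution operator on $\bZ$ with its symbol, the factor by which it multiplies $e^{itx}$. Let
$$
a(t)=1-u_*\hat p(t),\qquad\omega(t)=R^2(2-2\cos t).
$$
By (2.4) and (2.7), $a$ has a root $\theta=(k_*+o(1))/R$ with $a'(\theta)=(s+o(1))R$. We put $\omega_*=\omega(\theta)$ and
$$
b=\frac a{\omega-\omega_*},\qquad w=(1+\omega)b.
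$$
These are trigonometric polynomials of degree at most $R\log^2R$.

Uniformly on compact subsets of a strip, $w(k/R)$ converges to the function $(1+k^2)(1-u_*\hat\phi(k))/(k^2-k_*^2)$, which is positive on $\bR$. Using (2.7) for large $k$, we see that $\Re w\ge c$ and $|\log w(t)|\le C/(1+R|t|)$ for $|\Im t|\le c/R$, $|\Re t|\le\pi$. By Parseval's identity on the lines $\Im t=\pm c/R$, the Fourier coefficients $h_x$ of $\log w$ satisfy $\sum h_x^2e^{2c|x|/R}\le C/R$. Hence $\sum|h_x|e^{c|x|/2R}\le C$. We obtain the Wiener--Hopf factorization
$$
w(t)=w_+(t)w_+(-t),\qquad w_+(t)=\exp\Bigl(\frac{h_0}2+\sum_{x>0}h_xe^{itx}\Bigr),
$$
where $c\le|w_+|\le C$ on $\bR$ and, with a smaller $c$,
$$
\frac1{w_+(t)}=\sum_{x\ge0}v_xe^{itx},\qquad v_x\in\bR,\qquad\sum_x|v_x|e^{cx/R}\le C.
\eqno(2.24)
$$

The section $w_N$ of $w$ to $\{1,\dots,N\}$ has its spectrum in $[c,C]$. Its inverse is $S=C^{-1}\sum_j(I-w_N/C)^j$. The $j$-th term has band width at most $j\rho/\log^3R$ and exponentially small norm. Therefore $\|S\|_*=O(1)$, and $S$ differs negligibly from the local matrix $S^\circ$ given by the terms with $j\le L$. Away from the ends, $S^\circ$ is a convolution whose symbol differs negligibly from $1/w$.

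Let $z\in(0,1)$ be defined by $z+1/z=2+R^{-2}$. Then $1-z\sim1/R$ and
$$
1+\omega(t)=z^{-1}R^2(1-ze^{it})(1-ze^{-it}).
$$
Given a function $F$ on $\{0,\dots,N+1\}$, we put $f=S(1+\omega)F$ on $\{1,\dots,N\}$ and extend $f$ by zero. Then $(1+\omega)(F-bf)=0$ on $\{1,\dots,N\}$, so that
$$
(F-bf)(x)=c_0(F)z^x+c_1(F)z^{N+1-x},\qquad0\le x\le N+1,
\eqno(2.25)
$$
with two linear functionals $c_0$ and $c_1$. The map $f\mapsto F=bf$ is thus a bijection of $\bC^N$ onto $\{F:c_0(F)=c_1(F)=0\}$. Under this bijection, $g=(\omega-\omega_*)F$ equals $(I-u_*P)f$, and $f=S(g+(1+\omega_*)F)$.

We shrink $\Omega$ so that $\|Y^\lambda S\|_*\le1/2$ on it. Then (2.23) is equivalent to the equation
$$
(\omega-\omega_*)F=\CY^\lambda F,\qquad\CY^\lambda=(1+\omega_*)(I-Y^\lambda S)^{-1}Y^\lambda S,
\eqno(2.26)
$$
on $\{1,\dots,N\}$, together with the boundary conditions $c_0(F)=c_1(F)=0$.

To compute $c_0$, we use the symbol $m(t)=R(1-ze^{it})/w_+(t)$. The product $mb$ is a power series in $e^{-it}$. Since $f(x)=0$ for $x\le0$, it follows that $(mbf)(0)=0$. The value of $m$ on the sequence $z^x$ at the origin is $R(1-z^2)\sum v_xz^x$, which is not zero. Applying $m$ to (2.25) and using (2.24) for the tails, we find that a non-zero multiple of $c_0$ is
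$$
\CL_0(F)=\sum_{x=0}^Nv_x\,R\bigl(F(x)-zF(x+1)\bigr)+O\bigl(R^Ce^{-cN/R}\|F\|_\infty\bigr).
\eqno(2.27)
$$
The reflection $x\mapsto N+1-x$ gives the corresponding multiple $\CL_1$ of $c_1$.

\subsubsection{Transfer matrices}

We define $\Phi(x)=(\Phi^+(x),\Phi^-(x))^T$, $1\le x\le N+1$, by
$$
F(x)=\Phi^+(x)+\Phi^-(x),\qquad F(x-1)=e^{-i\theta}\Phi^+(x)+e^{i\theta}\Phi^-(x).
$$
The relation $g=(\omega-\omega_*)F$ becomes
$$
\Phi^\pm(x+1)=e^{\pm i\theta}\Bigl(\Phi^\pm(x)\pm\frac{i\,g(x)}{2R^2\sin\theta}\Bigr).
\eqno(2.28)
$$
Let $J=\diag(1,-1)$, $U=e^{i\theta\rho J}$ and $\Phi_j=\Phi(x_j)$. Since $\theta\asymp1/R$, we can choose $\rho$ so that $e^{i\theta\rho}\to i$. For a non-random $\nu\in[-1,1]$, to be chosen below, we put $\|\Phi\|_\nu=\max_xe^{-\nu x/\rho}|\Phi(x)|$.

Let $F$ be any solution of (2.26), with no boundary conditions imposed. The error terms below are taken on $\Omega$ and are uniform in $\lambda$ and $F$. The symbol $o(1)$ refers to convergence in probability. Since $\CY^\lambda\prec n^{-1/2}$ and $\rho/(R^2\sin\theta)\prec1$, relation (2.28) gives
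$$
\Phi(x)=e^{i\theta(x-x_j)J}\Phi_j+O_\prec(n^{-1/2})\,e^{\nu j}\|\Phi\|_\nu,\qquad x_j\le x\le x_{j+1}.
\eqno(2.29)
$$

We need this expansion up to the third order. By (2.14),
$$
\CY^\lambda=\CY_1+\CY_2+(u-u_*)(1+\omega_*)PS^\circ+O_\prec(n^{-3/2}),
$$
where
$$
\CY_1=(1+\omega_*)Y_1S^\circ\prec n^{-1/2},\qquad\CY_2=(1+\omega_*)\bigl(Y_2S^\circ+(Y_1S^\circ)^2\bigr)\prec n^{-1}
$$
are real and local. Let $e(x)=e^{i\theta(x-x_j)}$ and $F_j=\Phi_j^+e+\Phi_j^-\bar e$. Solving (2.28) from the point $x_j$ in both directions, we write $F=F_j+\CJ_jg$. The kernel $\CJ_j(x,y)$ is real, is $O(1/R)$, and vanishes unless $y$ lies between $x_j$ and $x$. On boundedly many blocks around $I_j$, the norm of $\CJ_j$ is $O(\rho/R)$. We substitute this relation twice into $g=\CY^\lambda F$ and obtain, in the mean square over $I_j$,
$$
g=\bigl(\CY_1+\CY_2+\CY_1\CJ_j\CY_1+(u-u_*)(1+\omega_*)PS^\circ\bigr)F_j+O_\prec(n^{-3/2})\,e^{\nu j}\|\Phi\|_\nu.
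$$

Now we sum (2.28) over $I_j$. Away from the ends we have $u_*Pe=e$. We also have $\sum_{I_j}e^2=O(R)=o(\rho)$ and
$$
\frac{1+\omega_*}{w(\theta)}=\frac1{b(\theta)}=\frac{2R^2\sin\theta}{a'(\theta)}.
$$
Therefore, for $C\le j\le n-C$,
$$
\Phi_{j+1}=U\Bigl(I+X_j+X_j'+\frac{i\lambda}{2n}J\Bigr)\Phi_j+\frac{o(1)}n\,e^{\nu j}\|\Phi\|_\nu.
\eqno(2.30)
$$
Here $X_j'\prec n^{-1}$ comes from $\CY_2+\CY_1\CJ_j\CY_1$. With the notation $[h,h']=\sum_{x\in I_j}h(x)(Y_1h')(x)$ and a non-random $o(1)$,
$$
X_j=\frac{i(1+o(1))}{sR}\begin{pmatrix}[\bar e,e]&[\bar e,\bar e]\\-[e,e]&-[e,\bar e]\end{pmatrix}\prec n^{-1/2},\qquad\E X_j=0.
\eqno(2.31)
$$
Extending the graph to $\bZ$, we regard $X_j$ and $X_j'$ as stationary sequences. They are local, in the sense that the $j$-th term depends only on the edges in boundedly many blocks around $I_j$. They do not depend on $\lambda$. Since they come from real operators, they have the form
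$$
\begin{pmatrix}y&y'\\ \bar y'&\bar y\end{pmatrix}.
\eqno(2.32)
$$

We remove the dependence between the blocks by a version of Gordin's martingale decomposition \cite{Go}. Let $\CF_j$ be generated by the $a_{xy}$ with $x,y<x_{j+1}$, and let $\pi_j=\E(\cdot|\CF_j)-\E(\cdot|\CF_{j-1})$. For a local stationary sequence $Z$ we define $({\sf s}Z)_j=U^{-1}Z_{j+1}U$ and $Z_j^{(i)}=\pi_{j-i}Z_j$. Then $Z-\E Z$ is the finite sum of the $Z^{(i)}$. Each difference $Z^{(i)}-{\sf s}^iZ^{(i)}$ telescopes, so
$$
Z=\E Z+D(Z)+\Theta-{\sf s}\Theta,\qquad D(Z)_j=\sum_i\pi_j({\sf s}^iZ)_j.
\eqno(2.33)
$$
The sequences $D(Z)$ and $\Theta$ are local and stationary, and they satisfy the same $\prec$-bounds as $Z$. The $D(Z)_j$ are martingale differences.

Replacing $\Phi_j$ by $(I+\Theta_j)\Phi_j$ changes a transfer matrix $U(I+Z_j)$ into
$$
U\bigl(I+({\sf s}\Theta)_j\bigr)(I+Z_j)(I+\Theta_j)^{-1}.
$$
We first do this in (2.30) with the $\Theta$ that corresponds to $Z=X$. The first order term becomes $D(X)$, and the second order terms form a local stationary sequence $X''\prec n^{-1}$. We then repeat the operation with $Z=X''$. Up to $O_\prec(n^{-3/2})$, the matrix in (2.30) becomes
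$$
U\Bigl(I+\E X''+D_j+\frac{i\lambda}{2n}J\Bigr),\qquad D=D(X)+D(X'').
$$

The non-random matrix $U(I+\E X'')$ has the form (2.32) and tends to $\diag(i,-i)$. So its eigenvalues are conjugate numbers $\zeta,\bar\zeta$, and it is diagonalized by a matrix $I+O_\prec(n^{-1})$. We choose $\nu=\log|\zeta|$, so that $n|\nu|\prec1$. We pass to the diagonalizing basis, multiply the $j$-th vector by $\diag(\zeta,\bar\zeta)^{-j}$, and denote the result by $\Psi_j$. Thus
$$
\Psi_j=\diag(\zeta,\bar\zeta)^{-j}(I+o(1))\Phi_j.
$$
By (2.29), w.h.p. $\|\Phi\|_\nu\le C\|\Psi\|$, where $\|\Psi\|=\max_{0\le j\le n}|\Psi_j|$. We use (2.29) also for the boundedly many blocks near the ends, and we arrive at
$$
\Psi_{j+1}=\Bigl(I+\tilde D_j+\frac{i\lambda}{2n}J\Bigr)\Psi_j+r_j,\qquad\sum_{j=0}^{n-1}|r_j|=o(1)\|\Psi\|.
\eqno(2.34)
$$
The matrix $\tilde D_j$ is obtained from $D_j$ by multiplying the off-diagonal entries by conjugate non-random numbers of modulus one.

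It remains to rewrite the boundary conditions. The expression $R(F(x)-zF(x+1))$ is a combination of $\Phi^\pm(x+1)$ with bounded coefficients. By (2.24), the terms of (2.27) outside the first block contribute $o(1)\|\Psi\|$. So does the remainder, because $\|F\|_\infty\le Ce^{n|\nu|}\|\Psi\|$ and $N/R\ge R^\delta$. Using (2.29), we get
$$
\CL_0=d_0\Psi_0^++\bar d_0\Psi_0^-+o(1)\|\Psi\|,\qquad e^{-\nu n}\CL_1=d_1\Psi_n^++\bar d_1\Psi_n^-+o(1)\|\Psi\|,
\eqno(2.35)
$$
where $d_0,d_1$ are non-random and $|d_0|=|d_1|=|m(\theta)|\asymp1$.

Finally, we multiply $\Psi_j$ by $\exp\{i(\eta_0-\eta_Rj/2n)J\}$. The real numbers $\eta_0$ and $\eta_R\in[0,2\pi)$ can be chosen so that both leading terms in (2.35) become proportional to $\Psi^+-\Psi^-$. Relation (2.34) keeps its form, with other phases in $\tilde D_j$ and with $\lambda-\eta_R$ in place of $\lambda$. From now on we write $\lambda$ for $\lambda-\eta_R$.

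\subsubsection{Limiting transition}

Let $\hat X_j$ be obtained from (2.31) by replacing $[h,h']$ with $h^TV_1^{(j)}h'$, where $V_1^{(j)}$ contains only the walks inside $I_j$. These matrices are independent, and $D(\hat X)=\hat X$. The difference $X_j-\hat X_j$ involves only the walks that start within distance $O(R\log^4R)=o(\rho)$ of the ends of $I_j$. By orthogonality, $\E|X_j-\hat X_j|^2=o(\rho/R^2)=o(1/n)$. Therefore
$$
\E|D_j-\hat X_j|^2=o(1/n).
\eqno(2.36)
$$

Relations (2.11) and (2.12), applied to the interval $I_j$, give
$$
\E(\bar e^TV_1^{(j)}e)^2=\rho\bigl(\psi(0)+\psi(2k_*)+o(1)\bigr),\qquad\E|e^TV_1^{(j)}e|^2=\rho\bigl(2\psi(0)+o(1)\bigr).
$$
The variable $\bar e^TV_1^{(j)}e$ is real. The expectations of $(e^TV_1^{(j)}e)^2$ and of $(\bar e^TV_1^{(j)}e)(e^TV_1^{(j)}e)$ are $o(\rho)$, since they contain the sums of $e^4$ and of $e^2$ over $I_j$. Moreover, $n\rho/R^2\to\tau$ and $n\E|\hat X_j|^4\to0$. By the invariance principle for independent summands, (2.36) and Doob's inequality, the martingales $\sum_{j<nt}\tilde D_j$ converge in law to
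$$
\CM(t)=\frac i2\begin{pmatrix}\alpha\CB(t)&\beta\CW(t)\\-\beta\overline{\CW(t)}&-\alpha\CB(t)\end{pmatrix}.
$$

If martingales with uniformly bounded second moments converge in law, then so do the solutions of the linear stochastic equations driven by them \cite[Theorem 5.4]{KP}. Thus the products $\Lambda_j=(I+\tilde D_{j-1})\cdots(I+\tilde D_0)$, $j=\lfloor nt\rfloor$, converge in law, uniformly in $t\in[0,1]$, to the continuous invertible solution of $d\Lambda=d\CM\,\Lambda$, $\Lambda(0)=I$. The substitution $\Psi_j=\Lambda_j\Upsilon_j$ turns (2.34) into
$$
\Upsilon_{j+1}=\Upsilon_j+\frac{i\lambda}{2n}\Lambda_{j+1}^{-1}J\Lambda_j\Upsilon_j+\Lambda_{j+1}^{-1}r_j.
$$

By Gronwall's inequality, w.h.p. $\|\Psi\|\le C_R|\Psi_0|$ with a tight family $C_R$. Hence a solution of (2.26) is determined by $\Psi_0$. As (2.26) consists of $N$ linear equations in $N+2$ unknowns, a solution exists for every $\Psi_0$, and it is analytic in $\lambda$. Gronwall's inequality also shows that $\Upsilon_{\lfloor nt\rfloor}$ converges in law, jointly with $\Lambda$ and uniformly in $t$ and $\lambda$, to the solution of
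$$
\Upsilon'=\frac{i\lambda}2\Lambda^{-1}J\Lambda\,\Upsilon.
\eqno(2.37)
$$
Then $\Psi=\Lambda\Upsilon$ solves $d\Psi=(\frac{i\lambda}2J\,dt+d\CM)\Psi$.

Consider the $2\times2$ determinant of the two functionals (2.35) on the space of solutions, with $\Psi_0$ as the coordinate. It is analytic in $\lambda$ and vanishes exactly at the poles. These poles are simple, because $\CL_0$ does not vanish identically on the space of solutions. After a non-random normalization, the determinant converges in law, locally uniformly, to
$$
{\cal Z}(\lambda)=\Psi^+(1)-\Psi^-(1),\qquad\hbox{where }\Psi(0)=(1,1)^T.
$$

For real $\lambda$ we have $\Psi^-=\overline{\Psi^+}\ne0$. By It\^o's formula, $\varphi_\lambda=2\arg\Psi^+$ solves (2.6), and ${\cal Z}=2i|\Psi^+(1)|\sin(\varphi_\lambda(1)/2)$. The matrix $\Lambda$ has the form (2.32), so $\Lambda^*J\Lambda=(\det\Lambda)J$ and $\det\Lambda>0$. Differentiating $\Upsilon^*J\partial_\lambda\Upsilon$ with the help of (2.37), we obtain
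$$
|\Psi^+(1)|^2\,\partial_\lambda\varphi_\lambda(1)=\frac{\det\Lambda(1)}2\int_0^1\frac{|\Psi(t)|^2}{\det\Lambda(t)}\,dt>0.
$$
Thus the real zeros of ${\cal Z}$ are simple and form the set $\CS$. By Hurwitz's theorem, the rescaled poles converge in law to the zeros of ${\cal Z}$. These zeros are all real by Theorem 2.1. Theorem 2.3 is proved. $\Box$

\section{Graph theory Riemann Hypothesis}

Under (1.4) and (1.5), Theorem 2.2 gives $R_\G\to1/\phi_1$ in probability. By Theorem 2.1, the annulus $R_\G<|u|<\sqrt{R_\G}$ contains w.h.p. at least $cN/R$ poles. So, unlike the Erd\H os--R\'enyi graphs, the long-range percolation graphs do not satisfy the Riemann Hypothesis even approximately. This does not contradict the averaged conjecture of \cite{K1}, since the poles in $|u|\le r$ make up a proportion $O(1/R)$ of all poles.

What survives is the property of regular graphs that the exceptional poles are real. The next statement shows that this property is not automatic, and that the exponent $K+1$ in (1.5) is optimal up to a factor of two.

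\vskip0.2cm
{\bf Proposition 3.1.} {\it Assume (1.3) and (1.4), and let $K'=\lfloor\phi_1\rfloor+1$. If $R\to\infty$ and $N/R^{K'}\to\infty$, then w.h.p. $Z_\G$ has the poles $\pm i/\sqrt{K'}$, which lie inside the circle $|u|=\phi_1^{-1/2}$.}

\vskip0.2cm
{\it Proof.} Let $H$ be the complete bipartite graph with parts of sizes $2$ and $K'+1$. The vector with the values $1,-1$ on the first part and $0$ on the second is annihilated by its adjacency matrix. So the determinant (1.2) of $H$ contains the factor $1+K'u^2$.

The graph $H$ has $K'+3$ vertices and $2K'+2$ edges. The probability that given $K'+3$ vertices have no further edges is bounded from below. Hence the number $X$ of connected components of $\G$ isomorphic to $H$ satisfies $\E X\ge cNR^{-K'}\to\infty$. Distinct components are disjoint, and for two disjoint copies of $H$ the joint probability is $1+O(1/R)$ times the product of the probabilities. Thus $\E X(X-1)\le(1+o(1))(\E X)^2$, and $X>0$ w.h.p. $\Box$

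\vskip0.2cm
The parameter of the limiting process in Theorem 2.3 is
$$
\beta^2=\frac{8\tau}{\hat\phi'(k_*)^2}\cdot\frac{\phi_1}{1-\phi_1u_*^2}.
$$
For $\tau>0$ it diverges as $u_*\to\phi_1^{-1/2}$. The critical circle of the Riemann Hypothesis is therefore the place where the effective disorder becomes infinite.

Our results do not cover the interior poles when $N\gg R^2$, where we expect Poisson statistics. Nor do they cover the points $u_*$ at which (2.4) fails, or the poles at distance $o(1)$ from the critical circle.

\section{Appendix: Proof of the upper bound (2.9)}

{\bf Lemma 4.1.} {\it In a tame graph with at most $v$ vertices, the number of non-backtracking walks of $j$ steps with a given origin is at most $(C_Kv)^{1+j/\ell}(2K-1)^{j/2}$.}

\vskip0.2cm
{\it Proof.} Cutting the walk into pieces, we see that it suffices to prove the following: for $j\le\ell$, at most $C_K(2K-1)^{j/2}$ walks of $j$ steps join two given vertices. These walks lie in a ball of cycle rank at most $K$. Consider the core of this ball, obtained by erasing leaves repeatedly.

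At most one of the walks uses no edge of the core. Any other walk goes to the core by the unique path, stays in the core, and leaves it by the unique path. In the core all degrees are at least two, and $\sum_x(\deg x-2)\le2K-2$. So the first step in the core has at most $2K$ choices. After arriving at a vertex $x$, the next two steps can be made in
$$
\sum_y(\deg y-1)=1+(\deg x-2)+\sum_y(\deg y-2)\le2K-1
$$
ways, where $y$ runs over the $\deg x-1$ admissible neighbors of $x$. $\Box$

\vskip0.3cm
{\it Proof of (2.9).} Consider a diagram in which each edge $e$ of $H=H(\CD)$ is passed $m_e\ge2$ times. Let $c=c(\CD)$, and let $|H|$ be the number of edges. We split the expectation according to the set $O$ of the edges of $H$ that are present in $\G$. We call $O$ admissible if it makes all the $\chi(\gamma_i)$ equal to one. Its contribution is at most
$$
\prod_{e\in O}p_e\prod_{e\notin O}p_e^{m_e}\le R^{-z/2}\prod_{e\in H}p_e,\qquad z=\sum_{e\notin O}m_e.
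$$
We sum over the positions of the vertices along a spanning forest, and we bound $p_e$ by $1/R$ on the other $c$ edges. This gives $\Pi(\CD)\le\phi_1^{|H|}R^{-c}\sum_OR^{-z/2}$.

We call a step of $\gamma_i$ {\it early} if it is the first or the second passage of its edge by $\gamma_i$, and {\it late} otherwise. Every edge of $H$ carries at least two early steps, and $r^2\phi_1<1$. Hence, if $j$ is the total number of late steps,
$$
r^{|\CD|}\Pi(\CD)\le R^{-c}\sum_{O\ {\rm admissible}}r^jR^{-z/2}.
\eqno(4.1)
$$

We now sum over the diagrams with a given $c$. Let us mark the end points of the walks and the vertices of $H$ of degree at least three. The leaves of $H$ are marked, because the walks do not backtrack. The marked vertices cut $H$ into $s$ chains, and each walk is a succession of whole chains. There are at most $2q+2s/3$ marked vertices, so Euler's formula gives $s\le3c+6q$. Both $s$ and the number $v$ of vertices are $O(L)$. A marked graph is determined by the ends and the lengths of its chains, so there are at most $L^{Cs}$ marked graphs with $s$ chains.

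We fix the marked graph and write $R^{-z/2}=R^{-z/4}R^{-z/4}$. Since $z\ge2|H\setminus O|$, the first factor controls the choice of $O$:
$$
\sum_OR^{-|H\setminus O|/2}=(1+R^{-1/2})^{|H|}\le2.
$$
The edges that $\gamma_i$ passes at least twice form a union of chains, for which there are $2^s$ choices. The intersection $O_i$ of this union with $O$ is tame, because $O$ is admissible.

Given these data, $\gamma_i$ consists of a starting point and a sequence of moves of two kinds:

(i) an early passage of a chain, which occurs at most $2s$ times;

(ii) a late step along an edge outside $O$, which carries a factor $R^{-1/4}$.

\noindent Each move is followed by a possibly empty run of late steps in $O_i$, and each step of the run carries a factor $r$. A move is determined by its first step, so it has at most $v\le L^2$ choices. The definition of $K$ gives $r\sqrt{2K-1}<1$, and $(C_Kv)^{1/\ell}\to1$. By Lemma 4.1, the total weight of the possible runs after a move is therefore at most
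$$
\sum_{j\ge0}(C_Kv)^{1+j/\ell}\bigl(r\sqrt{2K-1}\,\bigr)^j\le L^2
$$
for large $R$. Together with its run, a move of the first kind has total weight at most $L^4$. A move of the second kind has total weight at most $L^4R^{-1/4}\le1/2$. So the sum over $\gamma_i$ is at most $v\sum_{k\le2s}(2L^4)^k\le L^{Cs}$.

Multiplying these bounds and summing over $s\le3c+6q$, we deduce from (4.1) that
$$
\sum_{\CD:\ c(\CD)=c}r^{|\CD|}\Pi(\CD)\le L^{C(c+1)}R^{-c},
$$
where $C$ does not depend on $c$. The sum over $c\ge c_0$ gives (2.9). $\Box$

\end{document}
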